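# Maintaining a splitter with few re-assignments in the worst case

Claude

*Autonomous unpublished manuscript*

An assignment of points to $k$ sites is a *splitting* if it has minimum cost among the assignments with the same number of points at each site. The incremental algorithm of Tokuyama and Nakano keeps a splitting within given capacities by re-assigning up to $k-1$ points per insertion. We ask how many re-assignments are needed when points come and go, and an $\varepsilon$ fraction of the total capacity $n$ always stays vacant. For arbitrary weights and equal capacities of at least $(\lceil\log k\rceil+2)/\varepsilon$, we give a deterministic algorithm that re-assigns $O(\varepsilon^{-1}\log^2k)$ points in *every* update. This is optimal among deterministic algorithms if $k^{-1/6}\le\varepsilon\le1/8$. For arbitrary capacities, we obtain $O(\varepsilon^{-2}\log^3n)$ in the worst case, and $O(\varepsilon^{-2}\log^2n)$ in expectation against an oblivious adversary.

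## 1 Introduction

A company has $k\ge2$ sites, and the $i$-th site has $\lambda_i\ge1$ desks. Each employee has a commuting cost to each site. The company pays an allowance $g_i$ to everyone at the $i$-th site, and wants every employee to work at a site minimizing cost minus allowance. Employees are hired and retire one at a time. Allowances are easy to revise, but transfers are disruptive. How many transfers must one hiring cause?

We identify an employee with the point $p\in\mathbf R^k$ of his or her costs, called *weights*. Following [NT, TN], a point $G=(g_1,\dots,g_k)$ defines the regions
$$T(G;i)=\{p: p_i-g_i\le p_j-g_j\text{ for all }j\}.$$

**Definition 1.** A map $f:S\to\{1,\dots,k\}$ is a *splitting* of a finite set $S$ if there is a $G$, called a *splitter*, such that $p\in T(G;f(p))$ for all $p\in S$. The *load* of site $i$ is $|f^{-1}(i)|$.

The splittings are exactly the assignments of minimum cost for their own loads [TN]. If the weights are squared Euclidean distances, they are the partitions by power diagrams [AHA]. Let $n=\sum_i\lambda_i$ and $0<\varepsilon<1$. Logarithms written $\log$ have base 2.

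**Problem 1.** A set $S$, initially empty, is updated on-line by inserting or deleting one point at a time, and always $|S|\le(1-\varepsilon)n$. Maintain a splitting of $S$ with load at most $\lambda_i$ at each site $i$, re-assigning as few points as possible in each update.

The insertion procedure of Tokuyama and Nakano [TN] solves Problem 1 with at most $k-1$ re-assignments. We know of no better published bound for general weights.

One special case is well understood. Suppose that each point has a real key $u$, and that $p_i=-ui$. These points are collinear, and for distinct keys the splittings are the non-decreasing maps. With unit capacities, Problem 1 is then *list labeling*, the maintenance of a sorted array with gaps. For constant $\varepsilon$, Itai, Konheim and Rodeh [IKR] solved it with $O(\log^2k)$ amortized moves, Willard [W] achieved this bound in the worst case, and Bulánek, Koucký and Saks [BKS] proved it optimal for deterministic algorithms. Randomization improves the amortized bound [BCF]. These algorithms redistribute intervals of the array, which have no counterpart for general weights.

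The collinear case also shows why the loads must be left to the algorithm. With positive keys, the cheapest assignment within the capacities fills the sites from $k$ downward, and a new largest key pushes a point out of every full site.

Re-assignments have also been studied for on-line matching, flow and load balancing [GKS, BHR, KLS]. Those algorithms maintain a feasible or approximately optimal assignment, which need not have a splitter.

We show that the worst-case bound for sorted arrays holds for arbitrary weights once the capacities are equal and logarithmically large, and that polylogarithmic bounds hold for all capacities (Table 1). For instance, a power diagram with bounded cell populations can be maintained in any dimension while few points change cells. We count only re-assignments, and do not optimize running time.

| weights | capacities | re-assignments | type | source |
|---|---|---|---|---|
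| arbitrary | arbitrary | $k-1$ | worst case | [TN] |
| collinear | 1 | $O(\log^2k)$, constant $\varepsilon$ | worst case | [W] |
| arbitrary | equal, $\ge(\lceil\log k\rceil+2)/\varepsilon$ | $O(\varepsilon^{-1}\log^2k)$ | worst case | Theorem 2 |
| arbitrary | arbitrary | $O(\varepsilon^{-2}\log^3n)$ | worst case | Theorem 3 |
| arbitrary | arbitrary | $O(\varepsilon^{-2}\log^2n)$ | expected in each update, oblivious adversary | Theorem 4 |

Table 1: Re-assignments per update

The main tool is that any splitting can be turned into any other splitting of the same set, one point at a time, through splittings, without moving a point twice or overloading a site (Theorem 1). This fails if sites also have lower quotas, and the worst-case bound fails with it. For large equal capacities with quotas, the amortized cost remains polylogarithmic, but the worst-case cost is $\Omega(k)$ (Theorem 6).

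## 2 The geometry of splittings

The *distance* $d(f,f')$ is the number of points on which $f$ and $f'$ differ. A point in the domain of only one of them counts as a difference. This is a metric.

The *tie graph* $\Gamma(G)$ is the bipartite graph joining $p\in S$ to site $i$ if $p\in T(G;i)$. A cycle in it gives a vanishing alternating sum of weights. We therefore add $\delta^{(t-1)k+i}$ to the $i$-th weight of the $t$-th inserted point, where $\delta$ is a positive infinitesimal. Then *every tie graph is a forest*. This is legitimate because we only add, subtract and compare weights, and discarding the infinitesimal part of a splitter gives a splitter for the original weights. A point that is inserted again counts as new.

**Theorem 1.** *Let $f$ and $f'$ be splittings of a set whose tie graphs are all forests. The points on which they differ can be switched from $f$ to $f'$ one at a time, so that every intermediate map is a splitting, and the load of each site never exceeds the larger of its loads in $f$ and $f'$.*

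**Proof.** Let $G$ and $G'$ be splitters of $f$ and $f'$. Put
$$\Delta_i=g_i'-g_i,\qquad \theta(p)=\min_l(p_l-g_l)-\min_l(p_l-g_l').$$
Substituting the index $i$ in both minima, we see that
$$p\in T(G;i)\Rightarrow\Delta_i\le\theta(p),\qquad p\in T(G';i)\Rightarrow\theta(p)\le\Delta_i.\tag{2.1}$$
Define $G^\tau$ by $g_i^\tau=\max(g_i+\tau,\,g_i')$. These points form the tropical segment [DS] between $G$ and $G'$. We have
$$\min_l(p_l-g_l^\tau)=\min\Big\{\min_l(p_l-g_l)-\tau,\ \min_l(p_l-g_l')\Big\}.$$
The first term attains the minimum if $\theta(p)\le\tau$, and the second if $\theta(p)\ge\tau$. Hence
$$p\in T(G^\tau;i)\quad\text{if }\ p\in T(G;i),\ \theta(p)\le\tau,\quad\text{or if }\ p\in T(G';i),\ \theta(p)\ge\tau.\tag{2.2}$$
We switch the points in non-increasing order of $\theta$. By (2.2), $G^{\theta(p)}$ is a splitter just after $p$ is switched.

It remains to break ties in this order. Consider the points with $f(p)\ne f'(p)$ and a common value $\theta(p)=\tau$. Each is adjacent to both $f(p)$ and $f'(p)$ in the forest $\Gamma(G^\tau)$. Thus their arcs $f(p)\to f'(p)$ contain no cycle, and we can order them so that the arcs leaving any site precede those entering it.

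By (2.1), the points leaving site $i$ have $\theta\ge\Delta_i$, and those entering it have $\theta\le\Delta_i$. Therefore all departures from $i$ precede all arrivals. Its load first decreases and then increases. ∎

Next we consider insertions. The following two lemmas do not need the perturbation. Given integer bounds $b_i$, we call site $i$ *full* if its load is $b_i$. Lemma 1 is the insertion step of [TN]; we include a proof to record its properties.

**Lemma 1.** *Suppose a splitting has loads at most $b_i$, and some site is not full. Then a point $p$ can be inserted so that the load of one non-full site increases by one and the other loads are unchanged. Only points at full sites are re-assigned, and the splitter changes only by decreasing coordinates of full sites.*

**Proof.** Place $p$ tentatively at a site whose region contains it, and let $J$ consist of that site. Fullness refers to the loads without $p$. While all sites of $J$ are full, decrease all $g_i$ $(i\in J)$ by a common amount, until a point placed in $J$ lies also in the region of some $j\notin J$. Record this point as the *witness* of $j$, and add $j$ to $J$.

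All points stay in the regions of their sites, and each witness stays in both of its regions. When a non-full site is reached, the witnesses trace a path to it from the first site. Move each witness on this path forward. ∎

**Lemma 2.** *Suppose a splitting of $S$ has loads at most $b_i-\sigma_i$, and $|S|+t\le\sum_ib_i$. Then any $t$ points can be inserted, keeping the loads at most $b_i$, so that the following holds for some set $R$ of sites with $\sum_{i\in R}\sigma_i\le t$. Every re-assigned point of $S$ was originally at a site of $R$, and the splitter changes only by decreasing coordinates in $R$.*

**Proof.** Apply Lemma 1 $t$ times, and let $R$ be the set of sites that are full at the end. Loads never decrease, so $R$ contains every site that was ever full. Each $i\in R$ has gained at least $\sigma_i$, and the total gain is $t$. ∎

Thus a batch of insertions has a small net effect, although a point may move many times while the batch is processed. We use Lemma 2 only to compute plans, and do not carry out those intermediate moves.

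## 3 A worst-case algorithm

We use capacities graded by level, as in [IKR], but our levels are scales of time, as in the dynamization methods of [BS, OL]. Gradual passage between two solutions was used for worst-case bounds on approximate matchings in [SS]. Theorem 1 lets us nest such passages without any loss, so that the costs of the levels add rather than multiply.

**Definition 2.** A *hierarchy of height $h$ and cost $A\ge1$* consists of classes $\mathcal C_0,\dots,\mathcal C_h$ of splittings, each closed under deleting points, with the following properties.

(a) Every set of at most $(1-\varepsilon)n$ points has a splitting in $\mathcal C_h$.

(b) If $f,f'\in\mathcal C_\ell$ split the same set, this set has a splitting in $\mathcal C_\ell$ within distance $\lceil d(f,f')/2\rceil$ of both. We call it a *midpoint*.

(c) If $t$ points are added to the domain of $f\in\mathcal C_{\ell+1}$, and the new set has at most $(1-\varepsilon)n$ points, it has a splitting in $\mathcal C_\ell$ within distance $At$ of $f$.

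Group the updates into blocks of length $B$. Let $S(m)$ be the set after the $m$-th block, with $S(m)=\emptyset$ for $m\le0$. For each nonnegative multiple $j$ of $2^\ell$, we prepare a *plan* $F_\ell(j)\in\mathcal C_\ell$ for time $j$. It is made $2^\ell-1$ blocks in advance, and splits the set $S(j-2^\ell+1)$ known then. The plans $F_\ell(0)$ are empty.

**Algorithm 1** (executed after block $m\ge1$);

**for** $\ell=h,h-1,\dots,0$ such that $2^\ell$ divides $m-1$ **do**

1. $j=m-1+2^\ell$;
2. **if** $\ell=h$, let $F_h(j)$ be a splitting of $S(m)$ given by (a);
3. **else if** $2^{\ell+1}$ divides $j$, delete the points outside $S(m)$ from a copy of $F_{\ell+1}(j)$, and extend the result to $S(m)$ by (c) to get $F_\ell(j)$;
4. **else** restrict $F_{\ell+1}(j-2^\ell)$ and $F_{\ell+1}(j+2^\ell)$ to their common points, take a midpoint, and extend it to $S(m)$ by (c) to get $F_\ell(j)$;

**end**

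**Proposition 1.** *Algorithm 1 is on-line, $F_0(m)$ splits $S(m)$, and*
$$d\big(F_0(m-1),F_0(m)\big)\le 2n/2^h+3(A+1)hB.$$

**Proof.** The plan used in step 3 was made after block $m-2^\ell$. In step 4, the first plan is empty (if $m=1$) or was made after block $m-2^{\ell+1}$, and the second has just been made in the same loop. Thus the algorithm is on-line.

Let $D_\ell$ be the maximum distance between consecutive plans of level $\ell$. Clearly $D_h\le2n$. Fix $\ell<h$, and put $b=2^\ell B$. Step 3 accounts for at most $b$ updates, so that
$$d\big(F_\ell(j),F_{\ell+1}(j)\big)\le Ab.\tag{3.1}$$
This also holds for $j=0$. In step 4, each restriction removes at most $2b$ points, and the extension adds at most $2b$ points. Hence, for either sign,
$$d\big(F_\ell(j),F_{\ell+1}(j\pm2^\ell)\big)\le2Ab+\lceil D_{\ell+1}/2\rceil+2b.\tag{3.2}$$
Of two consecutive plans of level $\ell$, one satisfies (3.1) and the other (3.2), with the same plan of level $\ell+1$. Therefore $D_\ell\le D_{\ell+1}/2+3(A+1)b$, that is,
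$$\frac{D_\ell}{2^\ell}\le\frac{D_{\ell+1}}{2^{\ell+1}}+3(A+1)B.$$
Summing over $\ell$ proves the bound. ∎

Let $\lambda_{\min}=\min_i\lambda_i$. For equal capacities, $n/\lambda_{\min}=k$.

**Theorem 2.** *Let $h=\lceil\log(n/\lambda_{\min})\rceil$, and suppose $\lambda_{\min}\ge(h+2)/\varepsilon$. Then Problem 1 has a deterministic algorithm that re-assigns at most $8(h+2)^2/\varepsilon$ points in every update.*

**Proof.** Put $\eta=\varepsilon/(h+2)\le1/3$, $\sigma_i=\lfloor\eta\lambda_i\rfloor$ and $B=\min_i\sigma_i$. Since $\eta\lambda_i\ge1$, we have $\lambda_i\le2\sigma_i/\eta$. Let $\mathcal C_\ell$ consist of the splittings with loads at most $\lambda_i-(\ell+2)\sigma_i$.

These bounds are at least $(1-\varepsilon)\lambda_i$, so Lemma 1 gives (a). Theorem 1 gives (b). Lemma 2 gives (c) with $A=1+2/\eta$, because $\sum_{i\in R}\lambda_i\le2t/\eta$. Since $2n/2^h\le2\lambda_{\min}\le4B/\eta$, Proposition 1 yields
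$$d\big(F_0(m-1),F_0(m)\big)\le vB,\qquad v=(8h+4)/\eta.$$

We now spread these changes over single updates. During block $m+1$, we keep the actual splitting $f$ and a target $f'$, which starts as $F_0(m)$. Each update is first applied *passively* to both: a deleted point is removed, and an inserted point is placed by the respective splitter. Then we perform the first $w=\lceil v\rceil+2$ moves from $f$ toward $f'$ given by Theorem 1, or all of them if there are fewer.

We claim that $f=f'$ at the end of each block. This is clear for the first block. By induction, at the start of block $m+1$ the splitting $f$ is $F_0(m-1)$ changed by $B$ passive updates. Hence $d(f,f')\le(v+1)B$. Each update increases this distance by at most one, and our moves then decrease it by $w$ or to zero. Since $w-1\ge v+1$, the claim follows.

After $s\le B$ updates of a block, the loads of $f'$ are at most $\lambda_i-2\sigma_i+s$. By Theorem 1 and induction on $s$, the loads of $f$ are at most $\lambda_i-2\sigma_i+B+s\le\lambda_i$. Finally, $w\le(8h+5)/\eta\le8(h+2)^2/\varepsilon$. ∎

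## 4 Small capacities

Replace site $i$ by $\lambda_i$ sites of capacity one with the same weights, and perturb afterwards. A splitter for the new sites gives one for the old sites, by taking the largest coordinate in each group. Thus, in this section, there are $n$ sites of capacity one. Put $h=\lceil\log n\rceil$.

A single desk cannot be shared among $h$ levels. We therefore measure vacancy by splitting several copies of each point.

**Theorem 3.** *For arbitrary capacities, Problem 1 has a deterministic algorithm that re-assigns $O(\varepsilon^{-2}\log^3n)$ points in every update.*

**Proof.** Put
$$q=\lceil2(h+1)/\varepsilon\rceil,\qquad c_\ell=\lceil(1-\varepsilon)q\rceil+h-\ell\le(1-\varepsilon/2)q.$$
Let $\mathcal C_\ell$ consist of the injective splittings having a splitter $G$ with the following *certificate*: an assignment of $q$ identical copies of each point to regions of $G$ containing it, with at most $c_\ell$ copies at each site.

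Given a certificate, every set $X$ of points has at least $|X|/(1-\varepsilon/2)$ neighbors in $\Gamma(G)$. Consider any matching in $\Gamma(G)$, and a breadth-first alternating search from an unmatched point. Until a vacant site is found, the set of reached points grows by a factor of at least $1/(1-\varepsilon/2)$ in each round. Hence there is an augmenting path of length $O(\varepsilon^{-1}\log n)$. (This argument is standard; see [KLS].) We now verify Definition 2.

(a) Construct a certificate and its splitter by Lemma 1, and match all points by augmenting paths.

(b) Assume $f\neq f'$. Theorem 1 gives an injective midpoint with a splitter $G^\tau$. Place the copies of $p$ as in the first certificate if $\theta(p)\le\tau$, and as in the second otherwise. By (2.2), they lie in regions of $G^\tau$. By (2.1), copies of the first kind use only sites with $\Delta_i\le\tau$, and those of the second kind only sites with $\Delta_i>\tau$. Thus no site has more than $c_\ell$ copies.

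(c) Insert the $tq$ new copies into the certificate by Lemma 2, with $b_i=c_\ell$ and $\sigma_i=1$. Then $|R|\le tq$. A point matched outside $R$ remains in its region, because only coordinates in $R$ were decreased. Unmatch the points at sites of $R$, and match them and the new points by at most $t(q+1)$ augmenting paths.

The hierarchy has cost $A=O(q\varepsilon^{-1}\log n)=O(\varepsilon^{-2}\log^2n)$. Apply Proposition 1 with $B=1$, and use $F_0(m)$ as the actual splitting. ∎

Randomization saves one logarithm. Let $x$ be a nonnegative weighting of the point-site edges whose support is a forest. Call it *$\gamma$-light*, for $0<\gamma\le 1$, if its sum is at most 1 at each point and at most $1-\gamma$ at each site. For a node $v$, put $r_v=1-\sum_{e\ni v}x_e$. For a matching $M$, define
$$\mu_x(M)=\prod_{e\in M}x_e\ \prod_{e\notin M}\frac1{1-x_e}\ \prod_{v\text{ unmatched}}r_v.$$

This is the usual Markov distribution on a forest, and it can be sampled from arbitrary roots as follows. A root $v$ chooses an incident edge $e$ with probability $x_e$, and nothing with probability $r_v$. A node $v$ whose parent edge $e$ was not chosen chooses a child edge $e'$ with probability $x_{e'}/(1-x_e)$, and nothing with probability $r_v/(1-x_e)$. A node whose parent edge was chosen chooses no child edge. In particular, a point with $r_p=0$ is always matched.

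The next proof uses paths of disagreement, as van den Berg [B] did for the monomer-dimer model.

**Lemma 3.** *If $x$ and $x'$ are $\gamma$-light, there is a coupling of $M\sim\mu_x$ and $M'\sim\mu_{x'}$ with $E|M\triangle M'|\le18\|x-x'\|_1/\gamma$.*

**Proof.** First fix $x$, and compare the distributions below an edge $e$ when $e$ is chosen and when it is not. In the latter case its lower end chooses at most one child edge. All other child edges have the same state in both cases, and we sample identically below them. Repeating this, we obtain a coupling whose differences form a path starting with $e$. At each site $v$, the path stops with probability at least $r_v\ge\gamma$. Its expected length is therefore at most $2/\gamma$.

Next suppose that $x'$ is obtained by decreasing one value $x_e$ by $\beta$, where $e=(p,i)$. Put $a=1-x_e$. The *local state* records the edges of the matching at $p$ and at $i$. Under $\mu_x$, the state containing $e$ has probability $x_e$. Any other state has probability $yz/a$, where $y$ is the value of the edge at $p$, or $r_p$ if there is none, and $z$ is defined likewise at $i$. Under $\mu_{x'}$, that state has probability at least $yz/(a+\beta)$. The possible $y$ sum to $a$, as do the possible $z$. Thus the local states can be made equal with probability at least
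$$x_e-\beta+\frac{a^2}{a+\beta}\ge1-2\beta.$$
Otherwise they differ in at most four edges besides $e$. Beyond $p$ and $i$, the sampling rules for $x$ and $x'$ are the same. The first paragraph now gives
$$E|M\triangle M'|\le2\beta(1+8/\gamma)\le18\beta/\gamma.$$

In general, decrease $x$ to $\min(x,x')$ and then increase it to $x'$, one edge at a time. All intermediate weightings are $\gamma$-light, and we compose their couplings. ∎

**Theorem 4.** *For arbitrary capacities, Problem 1 has a randomized algorithm that always maintains a splitting within the capacities. For any update sequence fixed in advance, the expected number of re-assignments in each update is $O(\varepsilon^{-2}\log^2n)$.*

**Proof.** Put $\varepsilon'=\varepsilon/3$, $c=\lceil(h+2)/\varepsilon'\rceil$ and $q=\lceil(1+\varepsilon')c\rceil\le(1+2\varepsilon')c$. Run the algorithm of Theorem 2, with parameter $\varepsilon'$, on $q$ copies of each perturbed point and $n$ sites of capacity $c$. This is allowed because $(1-\varepsilon)q\le(1-\varepsilon')c$. For its own perturbation, that algorithm uses a second infinitesimal, smaller than every power of $\delta$.

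Let $x_{(p,i)}$ be the fraction of the copies of $p$ at site $i$. The support of $x$ lies in a tie graph of $S$, and $c/q\le1-\varepsilon/4$. Thus $x$ is $(\varepsilon/4)$-light, and a matching drawn from $\mu_x$ is an injective splitting of $S$.

An update of $S$ consists of $q$ updates of copies, and changes $x$ by at most $1+48(h+2)^2/\varepsilon$ in $\ell_1$ norm. Draw the new matching from the coupling of Lemma 3, conditioned on the current matching. Since $x$ does not depend on our random choices, the matching has distribution $\mu_x$ at all times, and Lemma 3 gives the bound. ∎

## 5 Lower bounds

In this section all capacities equal $\lambda$. Both lower bounds use the collinear points $p_i=-ui$ with distinct keys.

We use the following result on list labeling [BKS, Lemma 3 of the arXiv version]. There is a constant $C$ with the following property. Let $C\le r\le r_0$, $r+r_0\le k$, and $(\ln r)^{-2}<\rho<1-r^{-1/5}$, where $\rho=r_0/k$. Take $r_0$ integer keys, pairwise at least $\max(2^r,1+12/\rho)$ apart, with any strictly increasing labels in $\{1,\dots,k\}$. Against any deterministic algorithm maintaining such labels, $r$ further integer keys can be inserted so that the number of labelings and relabelings is at least
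$$\frac{\rho(1-\rho)}{C\ln^2(1/\rho)}\,r\ln^2r.\tag{5.1}$$
We transfer this to large capacities without losing the dependence on $\varepsilon$.

**Theorem 5.** *Let $k$ be sufficiently large, $k^{-1/6}\le\varepsilon\le1/8$ and $\lambda\ge1/\varepsilon$. Every deterministic algorithm for Problem 1 can be forced to re-assign $\Omega(\varepsilon^{-1}\log^2k)$ points in some update.*

**Proof.** Suppose that an algorithm re-assigns at most $W$ points per update. We build a list labeling algorithm for $r_0=\lfloor(1-4\varepsilon)k\rfloor$ and $r=\lfloor\varepsilon k\rfloor$. These values satisfy the conditions above, and (5.1) is $\Omega(r\varepsilon^{-1}\log^2k)$.

Represent an integer key $y$ by $q=\lceil(1+\varepsilon)\lambda\rceil$ points, its *copies*, with distinct keys in $(y,y+1)$. There are at most $(1-3\varepsilon)(1+2\varepsilon)k\lambda\le(1-\varepsilon)n$ copies in all. Let $s_a(y)$ be the site of the $a$-th smallest copy of $y$. Since $q\ge\lambda$, we have $s_a(y)<s_a(z)$ for $y<z$.

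Call $y$ *lost* if its label is outside $[s_1(y),s_q(y)]$. Between insertions, the labels will be strictly increasing and no key will be lost. Then, if $t$ keys have consecutive labels, the copies of the inner $t-2$ keys lie within $t$ sites. Hence $(t-2)q\le t\lambda$, and $t\le3/\varepsilon$.

Count the copies of $y$ strictly on each side of its label. Let $\psi(y)$ be the excess of the larger count over $q/2$, or zero if there is none. Initially we use the labels $s_{\lceil q/2\rceil}(y)$, so that $\psi=0$.

Put $a=\lceil q/4\rceil$. To *correct* $y$ is to move its label to the nearest element of $[s_a(y),s_{q+1-a}(y)]$. If this moves the label, then $\psi(y)>q/4$ before and $\psi(y)\le q/4$ after. For a lost key, $\psi(y)=q/2$ before. Correcting both of two keys preserves the strict order of their labels.

To insert a key, first insert its copies. Give it the label following that of its predecessor (1 if there is none), and shift the run of consecutive labels starting there to the right by one. This assigns at most $3/\varepsilon+1$ labels. Together with the moves of copies, it increases $\sum\psi$ by at most $qW+(3/\varepsilon+1)q/2$.

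Next, correct all lost keys, including any with label $k+1$. While two consecutive keys $y<z$ have labels out of strict order, exactly one of them has been corrected, and we correct the other. Suppose that $y$ was the corrected one; the other case is symmetric. Then $y$ moved right and $z$ is not lost, so that
$$s_q(y)\le s_1(z)\le\mathrm{label}(z)\le\mathrm{label}(y)=s_a(y)<s_a(z).$$
Thus $z$ also moves right. Moreover, $y$ has no copy to the right of its label and fewer than $q/4$ to the left, so its correction decreased $\psi(y)$ to zero.

The corrections therefore form chains, each starting with a lost key. In each chain, the first correction and all corrections except possibly the last decrease $\sum\psi$ by at least $q/4$. These are at least half of all corrections, and no correction increases $\sum\psi$. Consequently, the total labeling cost is at most $r\big(8W+5(3/\varepsilon+1)\big)$. Comparison with (5.1) proves the theorem. ∎

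Thus Theorem 2 is optimal in both $k$ and $\varepsilon$ for equal capacities in this range. Finally, we consider lower bounds on the loads, which the incremental algorithm of [TN] also maintains.

**Theorem 6.** *Let $\varepsilon\le1/4$ and $\lambda\ge(\lceil\log k\rceil+2)/\varepsilon$. Suppose that always $(1-2\varepsilon)n\le|S|\le(1-\varepsilon)n$, that the first splitting is free, and that every load must lie between $a=\lfloor(1-3\varepsilon)\lambda\rfloor$ and $\lambda$. Then $O(\varepsilon^{-1}\log^2k)$ amortized re-assignments per update suffice deterministically. However, every algorithm can be forced to re-assign at least $\min\{a-1,(k-1)/2\}$ points in some update.*

**Proof.** For the lower bound, alternately insert a new largest key and delete the smallest key. Suppose that every update re-assigns fewer than $a-1$ points. Then each site keeps at least one unmoved point in each update, so no point can jump over a site. Each new point starts at site $k$, and is at site 1 when it is deleted. It is therefore re-assigned at least $k-1$ times, which gives at least $(k-1)/2$ re-assignments per update in the long run.

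For the upper bound, take $h$, $\eta$ and $B=\lfloor\eta\lambda\rfloor$ as in Theorem 2. Say that a splitting has *level $\ell$* if its loads lie in $[a+(\ell+2)B,\ \lambda-(\ell+2)B]$. For $\ell\le h$, this interval contains $[(1-2\varepsilon)\lambda,(1-\varepsilon)\lambda]$. Choosing integer loads in it that sum to $|S|$ and applying Lemma 1, we see that $S$ has a splitting of level $h$.

Let $\ell<h$. We claim that $t\le2^\ell B$ updates can be applied to a splitting of level $\ell+1$, giving one of level $\ell$, with at most $2t/\eta$ re-assignments. Perform the insertions first, by Lemma 2. There is room since $t<kB$.

For a deletion, use the mirror image of Lemma 1. Start $J$ with the site of the deleted point. While all sites of $J$ were at the lower bound before the deletion, increase their coordinates equally until a point placed outside $J$ lies also in a region of $J$, and add its site to $J$. When a site above the lower bound is reached, move the witnesses along the path toward the first site. No load increases, and every moved point enters a site at the lower bound.

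Each site that reaches a bound has gained or lost at least $B$ points, so there are at most $t/B$ such sites over the two phases. Every moved point starts the first phase, or ends the second, at one of them. Hence at most $t\lambda/B\le2t/\eta$ points are re-assigned, as claimed.

Within each block of $B$ updates, act passively; the loads stay in $[a,\lambda]$. Let $H(0)$ be an initial splitting of level $h$. After block $j$, let $\ell\le h$ be largest such that $2^\ell$ divides $j$, and switch to a splitting $H(j)$ of level $\ell$. If $\ell=h$, compute it from scratch. Otherwise obtain it from $H(j-2^\ell)$ by the claim.

In the latter case, $H(j-1)$ descends from $H(j-2^\ell)$ by one application of the claim at each lower level. Hence $d(H(j-1),H(j))=O(2^\ell B/\eta)$. This also holds for $\ell=h$, since $n\le2^{h+1}B/\eta$. Level $\ell$ occurs at most once in every $2^\ell$ blocks, so the amortized cost is $O(h/\eta)$. ∎

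**Note 1.** The amortized algorithm also controls the total cost. Suppose there are at most $ka$ real points, and pad them with zero vectors to keep $|S|$ in the required range. Normalize the splitter by $\max_ig_i=0$. Zero vectors lie only at sites with $g_i=0$, so a site with $g_i<0$ has at least $a$ real points. Let $\nu_i$ be our real loads, and let $\nu_i^*\le a$ be the loads of any other assignment of the real points. Summing the inequalities that define the regions, we see that our cost exceeds its cost by at most $\sum_ig_i(\nu_i-\nu_i^*)\le0$. Thus our cost never exceeds the optimum for capacity $a$.

## 6 Concluding remarks

With spare capacity, a splitter can be maintained for arbitrary weights with polylogarithmically many re-assignments in every update. For large equal capacities and $k^{-1/6}\le\varepsilon\le1/8$, the deterministic worst-case complexity is $\Theta(\varepsilon^{-1}\log^2k)$, and collinear points are already the hardest input.

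Two gaps remain, even for constant $\varepsilon$. For unit capacities, our deterministic bound is $O(\log^3n)$, while the lower bound of [BKS] is $\Omega(\log^2n)$. Also, we do not know whether randomization can beat $\log^2n$ for general weights, as it does for sorted arrays.

## References

[AHA] Aurenhammer, F., Hoffmann, F., and Aronov, B., "Minkowski-type theorems and least-squares clustering," *Algorithmica*, 20, pp.61–76, 1998.

[B] van den Berg, J., "On the absence of phase transition in the monomer-dimer model," in *Perplexing Problems in Probability*, Birkhäuser, 1999.

[BCF] Bender, M., Conway, A., Farach-Colton, M., Komlós, H., Koucký, M., Kuszmaul, W., and Saks, M., "Nearly optimal list labeling," *Proc. FOCS*, 2024; arXiv:2405.00807.

[BHR] Bernstein, A., Holm, J., and Rotenberg, E., "Online bipartite matching with amortized $O(\log^2n)$ replacements," *J. ACM*, 66, 2019.

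[BKS] Bulánek, J., Koucký, M., and Saks, M., "Tight lower bounds for the online labeling problem," *SIAM J. Comput.*, 44, 2015; arXiv:1112.5636.

[BS] Bentley, J. and Saxe, J., "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1, pp.301–358, 1980.

[DS] Develin, M. and Sturmfels, B., "Tropical convexity," *Documenta Math.*, 9, pp.1–27, 2004.

[GKS] Gupta, A., Kumar, A., and Stein, C., "Maintaining assignments online: Matching, scheduling, and flows," *Proc. SODA*, 2014.

[IKR] Itai, A., Konheim, A., and Rodeh, M., "A sparse table implementation of priority queues," *Proc. ICALP*, pp.417–431, 1981.

[KLS] Krishnaswamy, R., Li, S., and Suriyanarayana, V., "Online unrelated-machine load balancing and generalized flow with recourse," *Proc. STOC*, 2023; arXiv:2211.16216.

[NT] Numata, K. and Tokuyama, T., "Splitting a configuration in a simplex," *Lecture Notes in Comput. Sci.*, 450, pp.429–438, 1990.

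[OL] Overmars, M. and van Leeuwen, J., "Worst-case optimal insertion and deletion methods for decomposable searching problems," *Inform. Process. Lett.*, 12, pp.168–173, 1981.

[SS] Solomon, N. and Solomon, S., "A generalized matching reconfiguration problem," *Proc. ITCS*, 2021.

[TN] Tokuyama, T. and Nakano, J., "Geometric algorithms for a minimum cost assignment problem," *IPSJ SIG Notes*, Algorithms 21-7, 1991.

[W] Willard, D., "A density control algorithm for doing insertions and deletions in a sequentially ordered file in a good worst-case time," *Inform. and Comput.*, 97, pp.150–204, 1992.
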